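\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\SL}[1]{\cS^{\rightarrow}_{#1}}
\newcommand{\nS}[1]{S^{\rightarrow}_{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\hP}{\widehat P}
\newcommand{\hc}{\widehat c}
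\newcommand{\reset}{\mathrm{RESET}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\RAE}{\textup{RAE}}

\title{The Exact Order of the Sample Complexity of\\
Incremental Autonomous Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the autonomous exploration (AX) problem of \citet{lim}, a learner must find
the incrementally $L$-controllable states of a countable MDP and an
$\epsilon$-optimal policy for reaching each of them. We determine the minimax
sample complexity of AX up to a constant factor when the parameters are
polynomially related. It is $\Theta(LSA\log^2(L)/\epsilon^2)$, where $S$ bounds
the number of incrementally $L(1+\epsilon)$-controllable states and $A$ is the
number of actions. The lower bound holds at constant confidence, so the
$\Omega(LSA/\epsilon^2)$ bound of \citet{cai} cannot be attained. The upper
bound comes from a new algorithm, Refreshing Autonomous Exploration (RAE), that
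takes $O(LSA\log^2(LSA/(\epsilon\delta))/\epsilon^2)$ steps for all values of
the parameters. Relative to \citet{chen}, this removes the branching factor
without an identifiability assumption, removes the lower-order terms, and
lowers the exponent of the logarithm from $12$ to the optimal value $2$.
Moreover, RAE does not need to know $L$: a single run meets the bound for every
radius simultaneously.
\end{abstract}

\begin{table}[ht]
\centering\small
\caption{Bounds for AX. Here $S=\nS{L(1+\epsilon)}$, $\Gamma\le S$ is the
branching factor on these states, and $\xi=\log(2LSA/(\epsilon\delta))$. The
first three rows show only the leading term in $1/\epsilon$. The lower bounds
are for constant $\delta$; Theorem~\ref{thm:lower} gives the range of the last
one.}
\label{tab}
\medskip
\begin{tabular}{lllc}
\toprule
Algorithm & Sample complexity & Objective & Needs $L$\\
\midrule
UcbExplore \citep{lim} & $\tilde O(L^3S\Gamma A/\epsilon^3)$ & $\AX_L$ & yes\\
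DisCo \citep{disco} & $\tilde O(L^3S\Gamma A/\epsilon^2)$ & $\AX^\star$ & yes\\
VALAE \citep{cai} & $\tilde O(L\nS{2L}A/\epsilon^2)$ & $\AX^\star$ & yes\\
LAE \citep{chen} & $O((LS\Gamma A/\epsilon^2+L^3S^3A)\xi^{12})$ & $\AX^+$ & yes\\
LAE, identifiable layers & $O((LSA/\epsilon^2+L^3S^3A)\xi^{12})$ & $\AX^+$ & yes\\
\textbf{RAE} (Theorem~\ref{thm:upper}) & $O(LSA\xi^2/\epsilon^2)$ & $\AX^+$ & no\\
\midrule
Lower bound \citep{cai} & $\Omega(LSA/\epsilon^2)$ & $\AX_L$ & --\\
\textbf{Lower bound} (Theorem~\ref{thm:lower}) &
$\Omega(LSA\log^2(\min\{L,S\})/\epsilon^2)$ & $\AX_L$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

An agent that receives no reward can still learn which states lie near its
starting point and how to get to them. \citet{lim} formalized this task as
\emph{autonomous exploration}. Its sample complexity was reduced by
\citet{disco}, \citet{cai}, and \citet{chen}. The algorithm LAE of the last
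paper handles countably infinite state spaces. It comes within twelve
logarithmic factors of the known lower bound, provided that $\epsilon$ is small
and that the layers of the controllable set are well separated. Its authors ask
for the minimax rate without this separation.

Our contributions are the following (see Table~\ref{tab}).
\begin{itemize}
\item We give an algorithm, \RAE, that meets the strongest objective $\AX^+$
in $O(LSA\xi^2/\epsilon^2)$ steps in every MDP with a reset action. The bound
has no lower-order term (Section~\ref{sec:upper}).
\item \RAE{} can be run without a radius. It then keeps enlarging the region
it controls, and for every $L$ it solves the problem of radius $L$ within the
same bound.
\item We prove that \emph{both} logarithmic factors are necessary, even for the
weakest objective, a known radius, and constant confidence
(Section~\ref{sec:lower}). The construction exploits incremental discovery. A
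learner must sample the same actions through a sequence of ever faster routes,
and it cannot find a route before it has paid for many samples on the previous
one.
\end{itemize}

\paragraph{Related Work}
Besides the papers above, \citet{gajane} reduce AX to black-box regret
minimization. Rates that are sharp up to constants were recently obtained for
discounted and average-reward MDPs by \citet{zurek}; these carry a single
logarithm.

We build on several earlier ideas. Evaluation rounds that end in a success, a
failure or a skip come from \citet{lim} and \citet{cai}. The split into
discovery and consolidation, the multiplicative objective and the use of
doubling trials follow \citet{chen}. Our analysis combines the absorbing-state
argument of \citet{agarwal} with a union bound over update histories, as in the
``profiles'' that \citet{zhang} use for time-inhomogeneous MDPs. Old samples
are discarded in that work and by \citet{szita}. We discard them at
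\emph{random} times, which is what makes the union bound work in an MDP with
cycles. Counting logs of resampling steps is in the spirit of \citet{moser}.
Exponential averages of values are classical in risk-sensitive control
\citep{howard}, and our last planning step is pessimistic, as in offline RL
\citep{li}. The lower bound uses the standard truncated second moment method.
Logarithmic costs of a similar origin are known in adaptive sparse recovery
\citep{malloy,castro}.

\section{Preliminaries}

An MDP has a countable state space $\cS$, an action set $\cA$ of size $A$, an
initial state $s_0$, and unknown transition laws $P_{s,a}$. As in the earlier
work on AX, the learner can always return to $s_0$.

\begin{assumption}
There is an action $\reset\in\cA$ that leads from every state to $s_0$.
\end{assumption}

Policies are stationary and deterministic unless we say otherwise. We write
$V^\pi_g(s)$ for the expected time that $\pi$ takes to reach $g$ from $s$. A
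policy is \emph{restricted on} $\cX$ if it plays $\reset$ outside $\cX$, and
$V^\star_{\cX,g}$ is the minimum of $V^\pi_g$ over such policies. Let
$\cT_L(\cX)=\{g:V^\star_{\cX,g}(s_0)\le L\}$. By \citet[Lemma~1]{chen}, the
next definition is equivalent to the original one of \citet{lim}.

\begin{definition}[Incrementally $L$-controllable states]
$\SL L$ is the union of the increasing sequence
$\{s_0\},\cT_L(\{s_0\}),\cT_L^2(\{s_0\}),\dots$, and $\nS L=|\SL L|$.
\end{definition}

This set is finite \citep[Proposition~6]{lim} and grows with $L$. We use three
immediate consequences of the definition.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $\SL L$ can be listed as $x_0=s_0,x_1,\dots$ with
$x_i\in\cT_L(\{x_0,\dots,x_{i-1}\})$.
\item If $\cX\subseteq\SL L$, then $\cT_L(\cX)\subseteq\SL L$.
\item If $s_0\in\cX$ and $\cT_L(\cX)\subseteq\cX$, then $\SL L\subseteq\cX$.
\end{enumerate}

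\begin{definition}[AX sample complexity]
Let $L\ge1$ and $\epsilon\in(0,1]$. A set $\cK\supseteq\SL L$ with policies
$\{\pi_g\}_{g\in\cK}$ solves $\AX_L$, $\AX^\star$ or $\AX^+$ if, for all
$g\in\SL L$, the value $V^{\pi_g}_g(s_0)$ is at most, respectively,
\[
L(1+\epsilon),\qquad V^\star_{\SL L,g}(s_0)+\epsilon L,\qquad
(1+\epsilon)V^\star_{\SL L,g}(s_0).
\]
The minimax sample complexity at $(L,S,A,\epsilon,\delta)$ is the least $N$
such that some algorithm outputs a solution within $N$ steps, with probability
at least $1-\delta$, in every MDP with $A$ actions and
$\nS{L(1+\epsilon)}\le S$.
\end{definition}

A solution of $\AX^+$ solves $\AX^\star$, and a solution of $\AX^\star$ solves
$\AX_L$.

\paragraph{Other notation}
We write $pf=\sum_xp(x)f(x)$, $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The
symbols $O$, $\lesssim$ and $\gtrsim$ hide absolute constants only. Given a set
$\cK$ of known states, a \emph{pair} is an $(s,a)$ with $s\in\cK$ and
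$a\ne\reset$. The \emph{allowed} actions are all of $\cA$ on $\cK$, and only
$\reset$ elsewhere.

\section{\texorpdfstring{$\AX^+$}{AX+} through Random Refreshing}
\label{sec:upper}

\RAE{} runs in trials $z=2,4,8,\dots$, where $z$ is a guess for the product of
the radius and the number of states. For a large absolute constant $C_0$, trial
$z$ uses
\[
\eta=\frac1{\lceil100/\epsilon\rceil},\qquad
\iota=\Big\lceil C_0\log\frac{zA}{\eta\delta}\Big\rceil,\qquad
m=\frac{\iota}{\eta^2}.
\]
A trial has a discovery \emph{stage} and a consolidation \emph{stage}, followed
by a replay. Each stage starts without data.

\paragraph{Blocks}
Every pair holds a \emph{block} of $N(s,a)$ next states, with empirical law
$\hP_{s,a}$, and a \emph{buffer}. When a pair first appears in a stage, its
block is the single artificial entry $s_0$ and its buffer is empty. To
\emph{refresh} a pair is to discard its block, make the buffer the new block,
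and start an empty buffer. For $\reset$ we use the true law and set $1/N=0$.

\paragraph{Planning}
A \emph{task} consists of a goal $g\ne s_0$ and an integer scale $B\ge4$. The
goal may be a dummy symbol $\bot\notin\cS$, which is never reached. For a given
task, put
\[
\lambda=\eta/B,\qquad \beta(s,a)=\frac{\iota}{\lambda N(s,a)}.
\]
Let $\lfloor\cdot\rfloor_\eta$ round down to a multiple of $\eta$. For a cost
function $\hc$, define $(\cB V)(g)=0$ and
\begin{equation}\label{eq:plan}
(\cB V)(s)=\operatorname{clip}_{[0,B]}\Big(\min_{a\text{ allowed}}
\big\lfloor\hc(s,a)+\hP_{s,a}V\big\rfloor_\eta\Big),\qquad s\ne g.
\end{equation}
The \emph{plan} for $\hc$ is the fixed point $V$ obtained by iterating $\cB$
from $0$, together with a policy $\pi$ that attains the minimum in
\eqref{eq:plan}. The \emph{optimistic} plan uses $\hc=1-\eta-2\beta$, and we
denote its value by $V_{g,B}$. The \emph{pessimistic} plan uses
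$\hc=1+\eta+\beta$.

\begin{algo}[A round for the task $(g,B)$]\label{alg:round}
Let $(V,\pi)$ be the optimistic plan and let $c=1+2\beta$. Keep them fixed
during the round. For $e=1,\dots,m$:
\begin{enumerate}
\item Run an \emph{episode}: play $\reset$, then follow $\pi$ until $g$ is
reached or the $c$-cost of the steps of $\pi$ is at least $1/\lambda$. Let
$Z_e$ be the minimum of this cost and $1/\lambda$.
\item During the episode, as long as the round has had no refresh, do the
following after each transition from a pair $(s,a)$. \emph{Record} the next
state in the buffer of $(s,a)$, and then refresh $(s,a)$ with probability
$1/(64N(s,a))$.
\item When the episode ends, return \emph{skip} if a refresh occurred.
Otherwise return \emph{failure} if $Z_1+\dots+Z_e>m(V(s_0)+7\eta B)$.
\end{enumerate}
If the loop finishes, return \emph{success}.
\end{algo}

\begin{algo}[\RAE]\label{alg:main}
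The input is $\epsilon$, $\delta$ and $L_{\max}\in[1,\infty]$. For
$z=2,4,8,\dots$:
\begin{enumerate}
\item \emph{Discovery stage.} Set $\cK=\{s_0\}$ and $\ell=1$. While
$\ell|\cK|\le z$:
\begin{enumerate}
\item Let $B=\lceil4\ell\rceil$. Let $\cU$ be the set of states outside $\cK$
that have been recorded at least twice in this stage.
\item If some $g\in\cU\cup\{\bot\}$ has $V_{g,B}(s_0)\le\ell$, play a round for
$(g,B)$, and add $g$ to $\cK$ if it succeeds.
\item Otherwise \emph{close} the radius $\ell$ by storing $\cK_\ell=\cK$. Leave
the loop if $\ell=L_{\max}$. If not, set
$\ell\leftarrow\min\{(1+\eta)\ell,L_{\max}\}$.
\end{enumerate}
\item If a radius was closed, let $\ell$ be the last one. Run
Algorithm~\ref{alg:pc} on $(\ell,\cK_\ell)$ and \emph{publish} $\ell$,
$\cK_\ell$ and the resulting policies. Stop if $\ell=L_{\max}$.
\end{enumerate}
\end{algo}

\begin{algo}[Policy consolidation for $(\ell,\cK)$]\label{alg:pc}\leavevmode
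\begin{enumerate}
\item \emph{Consolidation stage.} For each $g\in\cK\setminus\{s_0\}$, play
rounds until one succeeds. Each round uses the smallest integer
$B\in[4,10\ell]$ with $V_{g,B}(s_0)\le B/4$. Let $B_g$ be the scale of the
successful round.
\item \emph{Replay.} Let $\bar N(s,a)$ be the largest block size of $(s,a)$ in
step~1. Repeat every episode of step~1 twelve times, with the same
$(\pi,g,c,\lambda)$. If $\bar N(s,a)\ge\iota$, the final block of $(s,a)$
consists of its first $\bar N(s,a)$ outcomes in the replay. Otherwise it
consists of $\bar N(s,a)$ artificial copies of $s_0$.
\item For each $g\ne s_0$, return the policy $\pi_g$ of the pessimistic plan
for $(g,B_g)$ on the final blocks. The policy $\pi_{s_0}$ always plays
$\reset$.
\end{enumerate}
The trial is abandoned if step~1 finds no scale or step~2 yields too few
outcomes.
\end{algo}

A round for $\bot$ never succeeds, because all its $Z_e$ equal $1/\lambda$.
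Such rounds gather data on behalf of goals that have not been seen yet. The
computation is polynomial in the bound of the following theorem, which is
proved in Appendices~\ref{app:plan}--\ref{app:main}.

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $L_{\max}\in[1,\infty]$. With
probability at least $1-\delta$, \RAE{} has both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every publication $(\ell,\cK,\{\pi_g\})$ satisfies
$\SL\ell\subseteq\cK\subseteq\SL{\ell(1+\epsilon)}$. For all $g\in\cK$, the
policy $\pi_g$ is restricted on $\cK$ and
$V^{\pi_g}_g(s_0)\le(1+\epsilon)V^\star_{\cK,g}(s_0)$.
\item For every finite $L\in[1,L_{\max}]$, a publication with $\ell\ge L$ is
made within
\[
O\left(\frac{L\,\nS{L(1+\epsilon)}A}{\epsilon^2}\,
\log^2\frac{2L\nS{L(1+\epsilon)}A}{\epsilon\delta}\right)\quad\text{steps.}
\]
\end{enumerate}
\end{theorem}

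With $L_{\max}=L$, the algorithm stops and its output has the same guarantee as
that of LAE. With $L_{\max}=\infty$, it uses no radius at all. By (a), a
publication solves $\AX^+$ for every $L\le\ell$.

\subsection{Proof Sketch}

Let $n=|\cK|$. A round takes $O(\ell m)$ steps, so it suffices to show that a
stage has $O(nA\iota)$ rounds. Block sizes grow geometrically, which gives this
bound for the number of refreshes, and hence for the skip rounds.

A round can fail because $V$ overfits the blocks from which it was computed. We
measure the overfit of a block by a number $t$, which would have an exponential
tail if $V$ were independent of the block. A failure round accumulates
$\sum(4\iota+t_+)/N\ge\iota$ along its trajectory (Lemma~\ref{lem:fail}). A
uniform bound over value functions only gives $t\lesssim n\iota$, which loses a
factor $n$.

Random refreshing avoids this loss. Each visit triggers a refresh with
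probability $1/(64N)$. Hence the sum of $t_+/N$ over all visits is comparable
to the sum of $t_+$ over the blocks \emph{at the moments when they are
discarded}. The second sum has a triangular structure. Fix the sequence of
refreshes, including the value of $V$ at each refreshed state. Then the
function against which a discarded block is measured depends only on blocks
that outlive it, and the blocks can be integrated out one at a time. Describing
a refresh takes $O(\iota)$ bits, so the average overfit of a discarded block is
$O(\iota)$ (Lemma~\ref{lem:overfit}).

A successful round certifies that a good policy exists. It does not exclude
that the tested policy has a rare trap. The replay therefore collects
independent blocks that are at least as large, and a pessimistic plan on them
gives a stationary policy with the required hitting time.

\section{A Matching Lower Bound}\label{sec:lower}

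In Theorem~\ref{thm:upper}, one logarithm is a confidence width and the other
counts the growth steps of a block. Neither can be removed.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,H_0>0$ such that the following holds. Let
$A\ge3$, $\epsilon\le1/5$, $\delta\le1/4$ and
$H=\lfloor\min\{L,\sqrt S\}\rfloor$. Suppose that $H\ge H_0$ and
$\log(SA/\epsilon)\le H^{1/8}$. Then the minimax sample complexity of $\AX_L$
is at least
\[
c_0\,\frac{LSA}{\epsilon^2}\log^2H .
\]
\end{theorem}

\subsection{Proof Sketch}

The proof is in Appendix~\ref{app:lower}. Take $H=L$ for simplicity. The MDP
has $\Theta(SA)$ \emph{arms}, divided into groups, and $J=\Theta(\log L)$
hidden routes to them. The route lengths $h_1,h_2,\dots$ halve from one phase
to the next.

In phase $j$, each group has $k=L^{\Theta(1)}$ \emph{key} states. Every arm of
the group leads to each key with probability of order $h_j/L$. A key is
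$L$-controllable because one unknown arm raises this probability by a factor
$1+4\epsilon$. A few keys, the \emph{duds}, have no such arm. To rule out a dud
in a group, the learner must in effect find the good arms of all $k$ keys. This
takes order $L\log k/(h_j\epsilon^2)$ pulls per arm. At $h_j$ steps per pull, a
phase costs order $LSA\log L/\epsilon^2$ steps.

The positions of the duds form a password that opens the next route, so the
phases cannot be skipped. The main difficulty is to make the path of the
correct password incrementally controllable while keeping almost all of the
exponentially many other paths outside $\SL{L(1+\epsilon)}$.

\subsection{The Minimax Rate}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the exact order.

\begin{corollary}\label{cor}
Fix $\kappa\ge1$ and let $L$ be large enough in terms of $\kappa$. Suppose that
$L^{1/\kappa}\le S\le L^\kappa$, $3\le A\le L^\kappa$,
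$L^{-\kappa}\le\epsilon\le1/5$ and $L^{-\kappa}\le\delta\le1/4$. Then $\AX_L$,
$\AX^\star$ and $\AX^+$ all have minimax sample complexity
$\Theta(LSA\log^2(L)/\epsilon^2)$, with constants depending only on $\kappa$.
\end{corollary}

\paragraph{Comparisons.}
The bound of \RAE{} is smaller than that of LAE by a factor of at least
$\Gamma\xi^{10}$ in general, and at least $\xi^{10}$ when the layers are
identifiable. For constant $\epsilon$ the gain is at least of order $L^2S^2$ in
both cases. The bound of VALAE depends on $\nS{2L}$, which can be exponentially
larger than $\nS{L(1+\epsilon)}$ \citep{chen}. For the same reason, doubling
the radius of an existing algorithm would not give
Theorem~\ref{thm:upper}(b). Finally, Theorem~\ref{thm:lower} rules out any
bound of the form $O(LSA\xi^p/\epsilon^2)$ with $p<2$.

\section{Conclusion}

For polynomially related parameters, autonomous exploration takes
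$\Theta(LSA\log^2(L)/\epsilon^2)$ steps. The order is the same for all three
objectives, and it does not change if the radius is unknown. Outside this range
our bounds do not match up to constants. In particular, we do not know the
exact logarithmic terms when $1/\epsilon$, $1/\delta$, $S$ or $A$ is
superpolynomial in $L$.

\appendix

\section{Notation}\label{app:notation}

Appendices~\ref{app:plan}--\ref{app:main} concern a fixed trial $z$.
Probabilities that concern a stage are conditional on the history before it.

\paragraph{Horizon}
Let $T=\lfloor e^{\iota/20}\rfloor$, so that $e^{-\iota}\le T^{-20}$. No hidden
constant below depends on $C_0$. We can therefore choose $C_0$ such that
\begin{equation}\label{eq:T}
T\ge C\,zA\iota^2/(\eta^2\delta)
\end{equation}
for an absolute constant $C$ as large as we need. Every round has $|\cK|\le z$,
$B\le10z$ and $V(s_0)\le B/4$. Hence the numbers of pairs, scales, radii, and
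multiples of $\eta$ in $[0,B]$ are each at most $T$. We say that an event is
\emph{likely} if it has probability $1-O(1/T)$. We analyze only the first $T$
steps of a stage, and Lemma~\ref{lem:length} shows that the stage ends earlier.

\paragraph{Stacks}
For each $(s,a)\in\cS\times\cA$ and $r\ge1$, draw in advance an infinite
i.i.d.\ sequence from $P_{s,a}$, called a \emph{stack}. The outcomes that fill
the $r$-th buffer of $(s,a)$ are read in order from its $r$-th stack.
Unrecorded transitions and the refresh decisions use separate randomness. This
gives the correct law of the stage. Every block other than an artificial one is
a prefix of its own stack.

\paragraph{Exponential averages}
For a distribution $p$ and a bounded function $f$, put
\[
p^+f=\lambda^{-1}\log p(e^{\lambda f}),\qquad
p^-f=-\lambda^{-1}\log p(e^{-\lambda f}).
\]
By Jensen's inequality, $p^-f\le pf\le p^+f$. If $f$ is fixed and $\widehat p$
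is the empirical law of $N$ i.i.d.\ samples from $p$, then
\begin{equation}\label{eq:mgf}
\E\,e^{\lambda N(p^-f-\widehat pf)}=\E\,e^{\lambda N(\widehat pf-p^+f)}=1 .
\end{equation}
So each of the inequalities
\begin{equation}\label{eq:conc}
\widehat pf\ge p^-f-\frac{\iota}{\lambda N},\qquad
\widehat pf\le p^+f+\frac{\iota}{\lambda N}
\end{equation}
fails with probability at most $e^{-\iota}$. If $0\le f\le B$ and $N\le\iota$,
both hold for any $\widehat p$. This covers all artificial blocks.

\paragraph{Costs}
For $c\ge1$ with $c(\cdot,\reset)=1$, let $V^c_{\cK,g}$ be the least expected
$c$-cost of reaching $g$ with allowed actions, over all randomized
history-dependent policies. Merging the states outside $\cK\cup\{g\}$ gives a
finite stochastic shortest path problem with positive costs. So if
$V^c_{\cK,g}(s_0)$ is finite, the optimum is attained by a stationary
deterministic policy and satisfies Bellman's equation \citep{bt}. We also have
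$V^\star_{\cK,g}\le V^c_{\cK,g}\le1+V^c_{\cK,g}(s_0)$.

\section{Analysis of the Planner}\label{app:plan}

The operator $\cB$ is monotone. Its iterates from $0$ increase, take values in
a finite grid, and are constant outside $\cK\cup\{g\}$. They therefore reach a
fixed point $V$ within $(|\cK|+1)B/\eta$ iterations.

For $s\in\cK\setminus\{g\}$ and a grid value $u$, let $V^{s,u}$ be obtained in
the same way after replacing $(\cB V)(s)$ by the constant $u$. It does not
depend on any block at $s$.

\begin{lemma}\label{lem:plan}
Let $(V,\pi)$ be an optimistic or pessimistic plan.
\begin{enumerate}[label=(\alph*)]
\item Let $U\ge0$ be bounded. If every $s\ne g$ has an allowed action with
$U(s)\ge\hc(s,a)+\hP_{s,a}U$, then $V\le U$.
\item If $V(s_0)\le B/2$, then $V(s)\ge\hc(s,a)-\eta+\hP_{s,a}V$ for $s\ne g$
and $a=\pi(s)$.
\item $V=V^{s,V(s)}$ for all $s\in\cK\setminus\{g\}$.
\end{enumerate}
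\end{lemma}

\begin{proof}
In (a) we have $\cB U\le U$, so all iterates stay below $U$. In (b), $\reset$
shows that the minimum in \eqref{eq:plan} is at most $1+\eta+B/2\le B$, so
clipping cannot decrease it. For (c), let $W=V^{s,V(s)}$. Since $V$ is a fixed
point of the modified operator, $W\le V$. Then
$(\cB W)(s)\le(\cB V)(s)=W(s)$, and $\cB W=W$ at all other states. Thus
$\cB W\le W$, which gives $V\le W$.
\end{proof}

The next two changes of variable take the place of a variance analysis. Put
\[
\psi(x)=\lambda^{-1}\log(1+\lambda x),\qquad
\phi(x)=\lambda^{-1}\log(2-e^{-\lambda x}).
\]

\begin{lemma}\label{lem:transform}
Let $x\in[0,B]$, $0\le f\le B$ and $u,v\ge0$. Then $\psi(x),\phi(x)\in[0,x]$,
and:
\begin{enumerate}[label=(\alph*)]
\item if $x\ge u+pf$, then $\psi(x)\ge(1-\eta)u+p^+\psi(f)$;
\item if $x\ge u-v+p^-f$, then $\phi(x)\ge(1-2\eta)u-v+p^+\phi(f)$.
\end{enumerate}
\end{lemma}

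\begin{proof}
The definitions give $p^+\psi(f)=\psi(pf)$ and $p^+\phi(f)=\phi(p^-f)$. On
$[0,B]$ we have $\psi'(x)=1/(1+\lambda x)\in[1-\eta,1]$. We also have
$\phi'(x)=1/(2e^{\lambda x}-1)\in[1-2\eta,1]$, because $2e^y-1\le e^{2y}$. All
claims follow from the mean value theorem.
\end{proof}

\section{Analysis of Policy Evaluation}\label{app:round}

This appendix applies to both stages.

\subsection{Success and failure rounds}

\begin{lemma}[Certificate]\label{lem:success}
It is likely that every successful round satisfies
$V^c_{\cK,g}(s_0)\le V(s_0)+9\eta B$.
\end{lemma}

\begin{proof}
Condition on the start of a round, and imagine that all $m$ episodes are run.
The $Z_e$ are then i.i.d.\ copies of a variable $Z$. Let $W=\E e^{-\lambda Z}$
and $v=V(s_0)+8\eta B\le B/3$. If $W<e^{-\lambda v}$, Markov's inequality
bounds the probability of success by
$e^{\lambda m(v-\eta B)}W^m\le e^{-m\eta^2}=e^{-\iota}$. There are at most $T$
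rounds. So it is likely that every successful round has $W\ge e^{-\lambda v}$,
and hence $1-W\le\lambda v$.

Consider the following policy. Draw an exponential variable $\zeta$ of rate
$\lambda$. Follow $\pi$ as long as the accumulated cost, including the next
step, is below $\min\{\zeta,1/\lambda\}$. If $g$ has not been reached by then,
play $\reset$ and start a new attempt. Apart from this $\reset$, an attempt has
expected cost at most $\E\min\{\zeta,Z\}=(1-W)/\lambda\le v$. It fails with
probability at most
\[
\Prob(\zeta\le Z)+\Prob(Z=1/\lambda)\le(1-W)+\frac{1-W}{1-e^{-1}}
\le3\lambda v\le\eta .
\]
Therefore $V^c_{\cK,g}(s_0)\le(v+\eta)/(1-\eta)\le v+\eta B$.
\end{proof}

Define the \emph{overfit} of a pair in a round by
\[
t(s,a)=\lambda N(s,a)\big(P^-_{s,a}V-\hP_{s,a}V\big),
\]
and put $t=0$ for $\reset$. Recording stops at the first refresh. So at every
recorded step, the blocks are still those from which $V$ was computed.

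\begin{lemma}\label{lem:fail}
It is likely that every failure round satisfies
$\sum(4\iota+t_+)/N\ge\iota$, where the sum is over its recorded steps.
\end{lemma}

\begin{proof}
Let $F=\phi(V)$ and $v=2\beta+t_+/(\lambda N)$. For $s\ne g$ and $a=\pi(s)$,
Lemma~\ref{lem:plan}(b) gives $V(s)\ge1-2\eta-v(s,a)+P^-_{s,a}V$. By
Lemma~\ref{lem:transform}(b),
\[
F(s)\ge1-4\eta-v(s,a)+P^+_{s,a}F .
\]
Consider the process
\[
\exp\Big(\lambda\Big[\sum(1-4\eta-v)+F(\text{current state})
-(\text{number of episodes begun})\,F(s_0)\Big]\Big),
\]
where the sum is over the steps of $\pi$ so far in the round. It starts at $1$.
By the last inequality it is a supermartingale within an episode. It does not
increase when a new episode begins, because $F\ge0$. Apply Ville's inequality
and note that $\iota/\lambda=m\eta B$. With probability at least
$1-e^{-\iota}$, we get $\sum(1-4\eta-v)\le m(V(s_0)+\eta B)$ throughout the
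round.

In a failure round, all steps at pairs are recorded, and
\[
\sum(1-4\eta+2\beta)\ge(1-4\eta)\sum c>(1-4\eta)\,m(V(s_0)+7\eta B)
\ge m(V(s_0)+2\eta B).
\]
Subtracting gives $\sum(v+2\beta)\ge\iota/\lambda$. This is the claim, since
$v+2\beta=(4\iota+t_+)/(\lambda N)$. Take a union bound over the rounds.
\end{proof}

\subsection{Refreshes and overfitting}

\begin{lemma}\label{lem:refresh}
It is likely that every pair is refreshed fewer than $\iota$ times.
\end{lemma}

\begin{proof}
Number the pairs in order of appearance and draw the randomness of their
refresh decisions in advance. The block sizes $N_0=1,N_1,\dots$ of a pair form
a Markov chain in which $N_{r+1}$ is geometric with parameter $p=1/(64N_r)$.
Each value of $N_{r+1}$ has probability at most $p$, so
\[
\E\big[N_{r+1}^{-1/2}\mid N_r\big]\le p\sum_{i\le1/p}i^{-1/2}\le2\sqrt p
=\tfrac14N_r^{-1/2}.
\]
Having $\iota$ refreshes within $T$ steps requires $N_\iota\le T$. This has
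probability at most $4^{-\iota}\sqrt T$, and there are at most $T$ pairs.
\end{proof}

\begin{lemma}[Overfit of discarded blocks]\label{lem:overfit}
It is likely that the following holds at all times. Let $n=|\cK|$ in the latest
round, let $R$ be the number of refreshes so far, and let $t_i$ be the overfit
of the block discarded at the $i$-th refresh, in the round of that refresh.
Then
\begin{enumerate}[label=(\alph*)]
\item every overfit so far is at most $2n\iota$;
\item $\sum_{i\le R}(t_i)_+\le3\iota(n+R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Possible goals.} Let $\cN(\cK)$ be the set of states $x$ with
$P_{s,a}(x)\ge T^{-3}$ for some pair. Then $|\cN(\cK)|\le T^4$. Consider the
event that some recorded transition has probability below $T^{-3}$ and leads to
a state recorded earlier. It has probability at most $T\cdot T\cdot T^{-3}$.
Outside this event, $\cU\subseteq\cN(\cK)$ at all times.

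In the discovery stage, call a list of $n$ states \emph{admissible} if it
starts with $s_0$ and each later state lies in $\cN$ of the set of its
predecessors. In the consolidation stage, only one fixed listing of the given
$\cK$ is admissible. There are at most $T^{4n}$ admissible lists. Each has at
most $T^5$ possible goals, namely those in $\cK\cup\cN(\cK)\cup\{\bot\}$. These
collections do not depend on the stacks, and it is likely that they contain the
actual lists and goals.

\emph{Part (a).} An artificial block has $t\le\lambda B=\eta$. For any other
block, $t$ is determined by a list, a task, at most $n+1$ grid values of $V$, a
pair, a stack index and a block size. This gives at most
$T^{5n+10}\le e^{n\iota}$ choices. By \eqref{eq:mgf}, each has $t>2n\iota$ with
probability at most $e^{-2n\iota}$. Sum over the choices and over $n$.

\emph{Part (b).} A \emph{log} consists of an admissible list of $n$ states and
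$R$ entries. Entry $i$ specifies the size of $\cK$ at the $i$-th refresh, the
task, the refreshed pair $(s_i,a_i)$, the size of its new block, and a grid
value $u_i$. In the actual log, $u_i$ is the value $V(s_i)$ of that round. There
are at most $T^{4n+10R}\le e^{\iota(n+R)}$ logs.

Fix a log, without conditioning on its being the actual one. It determines
which prefix of which stack is the block of each pair just before the $i$-th
refresh. Let $V_i$ be the function $V^{s_i,u_i}$ computed from these blocks with
the optimistic costs of entry $i$. Let $\tilde t_i$ be the overfit of the block
of $(s_i,a_i)$ with respect to $V_i$. These are functions of the stacks alone.
If the log is the actual one, then $\tilde t_i=t_i$ by
Lemma~\ref{lem:plan}(c).

Suppose that the block discarded at entry $i$ comes from the stack $\sigma_i$.
The function $V_i$ does not depend on $\sigma_i$, because it uses no block at
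$s_i$. Nor does $\tilde t_j$ depend on $\sigma_i$ for $j>i$, because the block
has been discarded by then. By \eqref{eq:mgf},
\[
\E\big[e^{(\tilde t_i)_+}\bigm|\text{all stacks except }\sigma_i\big]\le2 .
\]
If the block is artificial, then $e^{(\tilde t_i)_+}\le2$ surely. In both
cases,
\[
\E\prod_{j\ge i}e^{(\tilde t_j)_+}\le2\,\E\prod_{j>i}e^{(\tilde t_j)_+}.
\]
Hence $\E\exp\sum_i(\tilde t_i)_+\le2^R$. By Markov's inequality, some log with
parameters $(n,R)$ violates (b) with probability at most
$2^Re^{-2\iota(n+R)}$. Sum over $n\ge1$ and $R\ge0$.
\end{proof}

\begin{lemma}[Length of a stage]\label{lem:length}
It is likely that the stage ends within $O(zA\iota^2/\eta^2)$ steps.
\end{lemma}

\begin{proof}
For each $n\le z$, attach to every recorded step the variable
$\min\{4\iota+t_+,6n\iota\}\,\Ind\{\text{refresh}\}$. Its conditional mean is
$\min\{4\iota+t_+,6n\iota\}/(64N)$. Apply Lemma~\ref{lem:mart} with $x=\iota$
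to these $z$ sequences, and assume the events of
Lemmas~\ref{lem:fail}--\ref{lem:overfit}.

Take any time up to $T$, with $n$ and $R$ as in Lemma~\ref{lem:overfit}. By
part (a) of that lemma, the truncation at $6n\iota$ has had no effect. By part
(b) and $R\le nA\iota$,
\[
\sum_{\text{recorded steps}}\frac{4\iota+t_+}{64N}
\le2\big(4\iota R+3\iota(n+R)\big)+12n\iota^2\lesssim nA\iota^2 .
\]
By Lemma~\ref{lem:fail}, there have been $O(nA\iota)$ failure rounds. There have
been at most $R$ skip rounds and at most $n$ success rounds.

Since $c\ge1$ and $1/\lambda$ is an integer, episode $e$ takes at most $Z_e+1$
steps. A round therefore takes at most $m(B/4+7\eta B)+1/\lambda+m\le mB$
steps. Let $\ell$ be the radius in the latest round. All rounds so far have
$B\le10\ell$, and $n\ell\le z$. So the elapsed time is
$O(nA\iota\cdot m\ell)=O(zA\iota^2/\eta^2)$. By \eqref{eq:T} this is less than
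$T$, so the stage ends within this bound.
\end{proof}

\section{Analysis of Algorithms~\ref{alg:main} and~\ref{alg:pc}}
\label{app:main}

\begin{lemma}[Optimism]\label{lem:opt}
Before a stage, fix at most $T^2$ triples $(\cX,g,B)$ with $|\cX|\le z$ and
$V^\star_{\cX,g}(s_0)\le B/4$. It is likely that the following holds for every
triple whenever $\cX\subseteq\cK$. We have
$V_{g,B}(s_0)\le V^\star_{\cX,g}(s_0)$. If $g\notin\cK\cup\cU$, we also have
$V_{\bot,B}(s_0)\le V^\star_{\cX,g}(s_0)$.
\end{lemma}

\begin{proof}
Let $f=V^\star_{\cX,g}\le B$ and $U=\psi(f)$. Take a union bound in
\eqref{eq:conc} over the triples, the pairs in $\cX$, the stack indices and the
block sizes. It is likely that $\hP_{s,a}U\le P^+_{s,a}U+\beta(s,a)$ always
holds on $\cX$. For $\reset$ it holds at every state.

Let $s\ne g$, and let $a$ be the action of an optimal policy restricted on
$\cX$. It is allowed, and $f(s)=1+P_{s,a}f$. By Lemma~\ref{lem:transform}(a),
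\[
U(s)\ge1-\eta-\beta(s,a)+\hP_{s,a}U .
\]
Lemma~\ref{lem:plan}(a) now gives $V_{g,B}\le U\le f$.

If $g\notin\cK\cup\cU$, then $g$ occurs at most once in any block. Let $U'$
agree with $U$, except that $U'(g)=\psi(1+f(s_0))$. Then
$\hP U'\le\hP U+B/N\le\hP U+\beta$. At $g$, the action $\reset$ gives
$U'(g)\ge1-\eta+U'(s_0)$. So Lemma~\ref{lem:plan}(a) applies to $U'$ and the
goal $\bot$.
\end{proof}

\begin{lemma}[Discovery]\label{lem:disc}
It is likely that $\cK\subseteq\SL{\ell(1+45\eta)}$ throughout the discovery
stage, where $\ell$ is the current radius, and that $\SL\ell\subseteq\cK_\ell$
for every closed radius $\ell$.
\end{lemma}

\begin{proof}
When $g$ is added, Lemma~\ref{lem:success} and $B\le5\ell$ give
$V^\star_{\cK,g}(s_0)\le\ell(1+45\eta)$. The radius never decreases, so the
first claim follows from (F2) by induction.

The sequence of radii is deterministic. For each radius $\ell\le z$ in it, list
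$\SL\ell$ as in (F1). Apply Lemma~\ref{lem:opt} to the triples
$(\{x_0,\dots,x_{i-1}\},x_i,\lceil4\ell\rceil)$ with $i\le z$. Suppose that
$\SL\ell\not\subseteq\cK$ in some iteration of the loop, and let $x_i$ be the
first missing state. Then $i\le|\cK|\le z$. If $x_i\in\cU$, then
$V_{x_i,B}(s_0)\le\ell$. Otherwise $V_{\bot,B}(s_0)\le\ell$. In either case
$\ell$ is not closed in this iteration.
\end{proof}

\begin{lemma}[Consolidation]\label{lem:pc}
Suppose that $\ell|\cK|\le z$ and $V^\star_{\cK,g}(s_0)\le2\ell$ for all
$g\in\cK$. It is likely that Algorithm~\ref{alg:pc} does not abandon the trial,
takes $O(zA\iota^2/\eta^2)$ steps, and returns policies with
$V^{\pi_g}_g(s_0)\le(1+\epsilon)V^\star_{\cK,g}(s_0)$ for all $g\in\cK$.
\end{lemma}

\begin{proof}
\emph{Step 1: certificates.} For $g\ne s_0$, let $v_g=V^\star_{\cK,g}(s_0)\ge1$
and $B^\star=\lceil4v_g\rceil\le5v_g\le10\ell$. Lemma~\ref{lem:opt}, applied to
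the triples $(\cK,g,B^\star)$, gives $V_{g,B^\star}(s_0)\le v_g\le B^\star/4$.
So a scale $B\le B^\star$ is always found. If $B<B^\star$, then
$V_{g,B}(s_0)\le B/4<v_g$. Thus $V(s_0)\le v_g$ in every round for $g$. By
Lemma~\ref{lem:length}, step~1 ends in time. By Lemma~\ref{lem:success}, the
cost $c$ of the successful round for $g$ satisfies
\begin{equation}\label{eq:cert}
V^c_{\cK,g}(s_0)\le\min\{(1+45\eta)v_g,\ 0.34B_g\}.
\end{equation}

\emph{Step 2: replay.} Given the past, the law of an episode depends only on
its $(\pi,g,c,\lambda)$. Fix a pair. Let $Y_e$ be its number of visits in
episode $e$ of step~1, and let $\mu_e$ be the conditional mean of $Y_e$. Let
$N_e$ be the block size that defines its cost in that episode. A visit costs
more than $2\iota/(\lambda N_e)$, so $Y_e\le N_e/(2\iota)+1$.

For each integer $y\in[\iota,T]$, apply Lemma~\ref{lem:mart} to
$Y_e\Ind\{N_e\le y\}$ with $b=2y/\iota$ and $x=\iota/4$. Since
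$e^{-\iota/4}\le T^{-5}$, we can take a union bound over $y$ and the pairs. If
$\bar N\ge\iota$, the choice $y=\bar N$ gives
\[
\bar N\le\sum_eY_e\le2\sum_e\mu_e+\bar N/2,\qquad\text{so}\qquad
\sum_e\mu_e\ge\bar N/4 .
\]
The expected number of visits in the replay is therefore at least $3\bar N$. By
Lemma~\ref{lem:mart} with the same $b$ and $x$, it is likely that the actual
number $Y'$ satisfies $3\bar N\le2Y'+\bar N$ for all such pairs. So there are
enough outcomes.

An episode has at most $11\ell/\eta$ steps. Apply Lemma~\ref{lem:mart} to the
episode lengths, first in step~1 and then in the replay. It is likely that the
length of the replay is at most a constant times that of step~1, plus
$O(\ell\iota/\eta)$.

\emph{Step 3: the final policies.} Condition on step~1 and read the outcomes of
the replay from new stacks. The final blocks that are not artificial are then
independent i.i.d.\ samples of fixed sizes. Fix $g$ and let $B=B_g$,
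$\bar\beta=\iota/(\lambda\bar N)$ and $\bar c=1+2\bar\beta$. Then $\bar c\le c$.
The function $f=(1+3\eta)V^{\bar c}_{\cK,g}$ does not depend on the replay. By
\eqref{eq:cert}, $f(s_0)\le B/2$ and $f\le B$.

Let $V$ be the pessimistic value. Apply \eqref{eq:conc} to $\psi(f)$, and also
to every $V^{s,u}$ conditionally on the blocks at the other states. With
Lemma~\ref{lem:plan}(c), it is likely that for all $g$, all $s\ne g$ and all
allowed $a$,
\[
\hP_{s,a}\psi(f)\le P^+_{s,a}\psi(f)+\bar\beta,\qquad
\hP_{s,a}V\ge P^-_{s,a}V-\bar\beta .
\]
For a $\bar c$-optimal action $a$ at $s\ne g$, Lemma~\ref{lem:transform}(a)
gives
\[
\psi(f(s))\ge(1-\eta)(1+3\eta)\bar c+P^+_{s,a}\psi(f)
\ge1+\eta+\bar\beta+\hP_{s,a}\psi(f).
\]
So $V\le f$ by Lemma~\ref{lem:plan}(a). Lemma~\ref{lem:plan}(b) then gives
$V(s)\ge1+P^-_{s,\pi_g(s)}V$ for $s\ne g$. By Lemma~\ref{lem:transform}(b), the
function $F=\phi(V)\ge0$ satisfies $F(s)\ge1-2\eta+P_{s,\pi_g(s)}F$. Iterating
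this inequality and using \eqref{eq:cert} and $\eta\le\epsilon/100$, we obtain
\[
V^{\pi_g}_g(s_0)\le\frac{F(s_0)}{1-2\eta}
\le\frac{(1+3\eta)(1+45\eta)}{1-2\eta}\,v_g\le(1+\epsilon)v_g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A closed radius has $\ell|\cK_\ell|\le z$. By Lemma~\ref{lem:success}, each
$g\in\cK_\ell$ has $V^\star_{\cK_\ell,g}(s_0)\le2\ell$, so Lemma~\ref{lem:pc}
applies. A trial uses a constant number of likely events. By \eqref{eq:T}, they
all hold with probability at least $1-\delta/z$, and these failure
probabilities sum to $\delta$. Assume that all of them hold. Then (a) follows
from Lemmas~\ref{lem:disc} and~\ref{lem:pc}, and trial $z$ takes
$O(zA\iota^2/\eta^2)$ steps.

For (b), let $\ell'$ be the first radius in the sequence that is at least $L$.
Then $\ell'\le(1+\eta)L$ and $\ell'(1+45\eta)\le L(1+\epsilon)$. As long as
$\ell\le\ell'$, Lemma~\ref{lem:disc} gives $\ell|\cK|\le2L\nS{L(1+\epsilon)}$.
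Let $z$ be the first power of two that is at least this number. Unless the
algorithm has already published $L_{\max}$, trial $z$ closes $\ell'$ and
publishes a radius at least $L$. We have $z\le4L\nS{L(1+\epsilon)}$. Summing
the lengths of the trials up to $z$ proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this appendix is independent of the previous ones. Throughout,
$H$ is larger than a suitable absolute constant.

We describe a \emph{base} MDP, in which a step that is not a $\reset$ is called
a \emph{move}. The actual MDP is its lazy version. There, every action other
than $\reset$ takes effect with probability $\rho=H/L$ and otherwise leaves the
state unchanged. Give a move the \emph{price} $1$ and a $\reset$ the price
$\rho$. Then $\rho V^\pi_g(s_0)$ equals the expected price of reaching $g$ in
the base MDP, so the radius $L$ corresponds to the price $H$.

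\subsection{The construction}

Let $k$ be the power of two in $(H^{1/8}/2,H^{1/8}]$. Put
\begin{gather*}
J=\lfloor\tfrac14\log_2H\rfloor,\qquad D=\lceil2H/3\rceil,\qquad w=20H,\\
h_j=2^{J-j}\lceil\sqrt H\rceil,\qquad p_j=\frac{h_j+\rho}{H-D+\rho},\qquad
p_j'=\frac{p_j}{1+4\epsilon}.
\end{gather*}
For $j\in[J]$ we have $\sqrt H\le h_j\le H^{3/4}$, $p_j\le4h_j/H$ and
$kJp_j\le1/2$.

We use two gadgets, built with two actions $1,2\ne\reset$. A \emph{cloud} is a
set of $w$ states with identical transitions. A \emph{fan} of length $h$ with
target set $Y$ is a deterministic path followed by a binary tree. Through it,
any chosen state of $Y$ is reached in exactly $h$ moves. It exists if
$h\ge1+\lceil\log_2|Y|\rceil$, and it has at most $h+2|Y|$ interior states. A
fan is \emph{slow} if $h=D$.

The last move of a fan reaches a chosen state, even if that state lies in a
cloud. Every other move into a cloud reaches a uniformly random state of it. We
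call such a move a \emph{uniform entry}. All actions not specified below lead
to $s_0$.

\begin{enumerate}
\item \emph{Groups.} There are $k^3$ groups $(i,c)$, with row $i\in[k]$ and
column $c\in[k^2]$. A group has a root, from which a fan of length $O(\log S)$
leads to $\lfloor S/(8k^3)\rfloor$ states. The actions other than $\reset$ at
these states are the \emph{arms} of the group. Their number $M$ satisfies
$k^3M=\Theta(SA)$. The group also has $k$ \emph{key} states for each phase
$j\in[J]$.

\item \emph{The secret.} Identify $(j,i)\in[J]\times[k]$ with $r=k(j-1)+i$. For
each $r$, draw $\theta_r$ uniformly from $[k^2]$, and declare a uniformly
random phase-$j$ key of the group $(i,\theta_r)$ a \emph{dud}. Every other key
gets a uniformly random \emph{good arm} in its group. All draws are
independent.

\item \emph{Pulls.} Pulling an arm selects one of the $kJ$ keys of the group
uniformly and flips a coin. Let $j$ be the phase of that key. The coin has bias
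$kJp_j$ if the arm is the good arm of the key, and $kJp_j'$ otherwise. Heads
leads to the key, and tails leads to a sink state. So the key is reached with
probability $p_j$ or $p_j'$.

\item \emph{Lines.} For each $r=(j,i)$ and $c\in[k^2]$, the line $(r,c)$ is a
head state followed by a chain of clouds, traversed with action $1$. It has one
cloud for each phase-$j$ key that lies in row $i$ and \emph{outside} column
$c$.

\item \emph{Rooms.} The line $(r,c)$ leads to the root of a complete binary
tree of clouds, whose leaves are indexed by $[k^2]^{r-1}$. The leaf
$(c_1,\dots,c_{r-1})$ is the \emph{room} named $(c_1,\dots,c_{r-1},c)$. The
\emph{branch} of a room consists of the clouds from the root to the room,
inclusive. The room with the empty name is a single state. From $s_0$, a fan of
length $O(\log H)$, the \emph{hub}, leads to the empty room and to all heads.
The \emph{direct route} to a room goes through the hub, its line and its
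branch.

\item \emph{Slow fans.} At a key, action $1$ starts a slow fan to all states in
the clouds of that key. At a room $\mathbf c$ whose name has length less than
$kJ$, action $1$ starts a slow fan to all states in the branches of the rooms
$(\mathbf c,c)$, $c\in[k^2]$.

\item \emph{Roads.} Write $\theta_{\le r}=(\theta_1,\dots,\theta_r)$. A group is
\emph{live} in phase $j$ if it has no dud of an earlier phase. For $j\in[J]$,
action $2$ at the room $\theta_{\le k(j-1)}$ starts a fan called \emph{road}
$j$. Its targets are the roots of the live groups and the phase-$j$ keys of the
other groups. At the room $\theta_{\le kJ}$, action $2$ leads to a state
$g^\dagger$.
\end{enumerate}

We choose the length of road $j$ so that the direct route to its room, the
road, the fan of a group and one pull take exactly $h_j$ moves in total. The
parts other than the road take $O(k^3+kJ\log k+\log S)=O(H^{3/8})$ moves. So
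this is possible, and road $j$ has length at least $h_j/2$.

Call the secret \emph{regular} if no group has two duds. This fails with
probability at most $k\cdot J^2/k^2\le1/100$.

\subsection{The controllable set}

\begin{lemma}\label{lem:in}
$g^\dagger\in\SL L$.
\end{lemma}

\begin{proof}
We show by induction on $r$ that all states on the direct route to the room
$\theta_{\le r}$, including whole clouds, belong to $\SL L$. We use (F2)
repeatedly, adding the states of a fan in order of depth. The case $r=0$ is
immediate.

Let $r=(j,i)$. The direct route to the room $\theta_{\le r-1}$ and its slow fan
have total price at most $\sqrt H+D\le H$. This adds the branch of the room
$\theta_{\le r}$. Since $k(j-1)\le r-1$, we can also add road $j$, its targets,
and the fans and arm states of the live groups.

Every cloud of the line $(r,\theta_r)$ belongs to a phase-$j$ key $x$ that is
not a dud. If the group of $x$ is not live, road $j$ reaches $x$ at price at
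most $h_j\le H-D$. If it is live, pull the good arm of $x$ repeatedly and play
$\reset$ after each miss. This reaches $x$ at expected price
$(h_j+\rho)/p_j-\rho=H-D$. In both cases the slow fan of $x$ then reaches any
state of the cloud, at total price at most $H$. This completes the induction.
Finally, $g^\dagger$ is one move from the room $\theta_{\le kJ}$.
\end{proof}

\begin{lemma}\label{lem:size}
If the secret is regular, then $\nS{L(1+\epsilon)}\le S$.
\end{lemma}

\begin{proof}
Call the empty room and the rooms $(\theta_{\le r-1},c)$ \emph{near}. Let $\cX$
consist of all states of the construction except
\begin{enumerate}[label=(\roman*)]
\item the interior states of the slow fans of rooms that are not near;
\item the tree clouds that lie on no branch of a near room;
\item the line clouds of the duds.
\end{enumerate}

The roots, fans and arm states of the groups number at most $3S/8+O(\sqrt H)$.
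There are $k^3J$ lines with at most $k^3$ clouds each. There are $k^4J$ keys
with at most $k^2$ target clouds each. There are $k^3J+1$ near rooms with
$O(k^3J\log k)$ target clouds each. The remaining parts are smaller. Hence
\[
|\cX|\le3S/8+O(k^6H\log^3H)\le3S/8+H^2/2\le S .
\]
By (F3), it remains to show the following. If $y\notin\cX$, then every policy
restricted on $\cX$ pays an expected price above $H(1+\epsilon)$ to reach $y$.
We may assume that it reaches $y$ almost surely.

\emph{Type (i).} These states can only be entered from outside $\cX$, where the
policy plays $\reset$. So they are never reached.

\emph{Type (ii).} The state $y$ is reached either by a uniform entry or through
the slow fan of a near room. The fans of the rooms $\theta_{\le r}$ have all
their targets in $\cX$. So that room must be $(\theta_{\le r-1},c)$ with
$c\ne\theta_r$. Its line contains a cloud of a dud, which blocks the direct
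route. The policy can therefore reach the room only after another slow fan, and
reaching $y$ in this way takes at least $2D$ moves. Before move $2D$, each move
hits $y$ with probability at most $1/w$. The expected price is thus at least
$2D(1-2D/w)\ge1.24H>H(1+\epsilon)$.

\emph{Type (iii).} Let $y$ lie in a cloud $C$ of a dud $x$, of phase $j$ and
group $G$. By regularity, $G$ is live exactly in the phases up to $j$. So only
the roads $j'\le j$ lead to its root, and $x$ can be reached only by pulls in
$G$. Up to the time when $y$ is hit, let $M_1$ be the number of pulls in $G$ and
$M_2$ the number of uniform entries into $C$. Let $I$ be the indicator that $y$
is hit through the fan of $x$, and let $b=\E I$. Then
\[
b\le p_j'\,\E M_1,\qquad 1-b\le\E M_2/w .
\]

Trace the trajectory backwards from a pull in $G$, through the fan of $G$, the
road, and any clouds before the room. We arrive either at the hub or at the end
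of a slow fan. In the first case, charge to the pull the $h_{j'}\ge h_j$ moves
since $s_0$ and the step that entered $s_0$. That step has price at least
$\rho$ and is not a pull. It exists except at the very start. In the second
case, charge to the pull the $D\ge h_j+\rho$ moves of that slow fan.

Different pulls are charged disjoint sets of steps. These sets contain no
uniform entry into $C$, since the policy resets or stops after such an entry.
They are also disjoint from a final traversal of the fan of $x$. Therefore
\[
\text{price}+\rho\ge(h_j+\rho)M_1+DI+M_2 .
\]
Taking expectations, the expected price is at least
\[
\min\Big\{\frac{h_j+\rho}{p_j'}+D,\ w\Big\}-\rho
=\min\{H+4\epsilon(H-D+\rho),\ w-\rho\}>H(1+\epsilon).\qedhere
\]
\end{proof}

\subsection{The cost of a password}

For a small absolute constant $c_1$, put
\[
n_0=\Big\lfloor\frac{c_1k^3MH\log k}{\epsilon^2h_0}\Big\rfloor,\qquad
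n_j=2^jn_0,\qquad T^\star=\frac{Jn_0h_0}{8}.
\]
Then $n_jh_j=n_0h_0$ and $T^\star=\Theta(HSA\log^2(H)/\epsilon^2)$. The
hypothesis of the theorem gives $\log T^\star=O(k)$.

Fix any adaptive randomized learner in the base MDP. Probabilities now include
the random secret. Let $\cE_j$ be the event that the learner visits a room
whose name begins with $\theta_{\le kj}$, having made at most $T^\star$ moves
and at most $n_j$ pulls.

\begin{lemma}\label{lem:info}
$\Prob(\cE_j)\le1/8$ for every $j\in[J]$.
\end{lemma}

\begin{proof}
Condition on the duds and good arms of all other phases. Redirect action $2$ to
$s_0$ at all rooms whose names have length at least $kj$. This changes nothing
before the visit in question. Reveal to the learner which key each pull
selects. Stop it before it exceeds $T^\star$ moves or $n_j$ pulls.

The secret of phase $j$ now affects only the coins of the phase-$j$ keys, and
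the experiment makes sense for any set of phase-$j$ duds. Let
$\vartheta_i=\theta_{(j,i)}$ and $G_i=(i,\vartheta_i)$. The names of the visited
rooms provide a list of at most $T^\star$ guesses for
$\vartheta\in[k^2]^k$. On $\cE_j$, this list contains $\vartheta$.

\emph{Likelihood ratios.} Let $q=kJp_j$ and $q'=kJp_j'$. For a phase-$j$ key $x$
and an arm $a$ of its group, let $R_{x,a}$ be the likelihood ratio of bias $q$
to bias $q'$ on the flips for $x$ at $a$. Put
\[
\Lambda_x=\Big(\frac1M\sum_aR_{x,a}\Big)^{-1},\qquad
\Lambda_G=\frac1k\sum_{x}\Lambda_x ,
\]
where the last sum is over the phase-$j$ keys of $G$. Good arms are independent
across keys. So turning a set $Y$ of keys into duds multiplies the probability
of a transcript by $\prod_{x\in Y}\Lambda_x$. Placing a uniformly random dud in
$G$ multiplies it by $\Lambda_G$.

\emph{One group.} Fix a row $i$, the duds of the other rows, and a group $G$ in
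row $i$. Let $n'=200n_j/k^3$. Cut the transcript when the learner chooses a pull
that would make the number of pulls in $G$ exceed $n'$, before the outcome is
seen. Let $Q_0$ be the law of the cut transcript when row $i$ has no phase-$j$
dud. Let $Q_x$ be its law when the key $x$ of $G$ is the dud, and let $Q_G$ be
the average of the $Q_x$.

The expected number of flips for $x$ is at most $n'/(kJ)$. Also
$\mathrm{kl}(q',q)\le(q-q')^2/(q(1-q))\le32\epsilon^2q$. By Jensen's
inequality,
\[
\E_{Q_x}\log\Lambda_x\le\frac1M\sum_a\E_{Q_x}[-\log R_{x,a}]
\le\frac{32\epsilon^2p_jn'}{M}\le25600\,c_1\log k .
\]
The negative part of $\log\Lambda_x$ has mean at most
$\E_{Q_x}\Lambda_x^{-1}=1$. Markov's inequality therefore gives
\[
Q_x(\Lambda_x>\sqrt k)\le\alpha:=51200\,c_1+2/\log k .
\]
Let $\tilde\Lambda=k^{-1}\sum_x\Lambda_x\Ind\{\Lambda_x\le\sqrt k\}$. Then
$\E_{Q_0}\tilde\Lambda\ge1-\alpha$. For $x\ne x'$, the product
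$\Lambda_x\Lambda_{x'}$ is a likelihood ratio, so it has mean $1$ under $Q_0$.
Hence $\E_{Q_0}\tilde\Lambda^2\le1+k^{-1/2}$. For small $c_1$ and large $k$, it
follows that
\begin{equation}\label{eq:tv}
\mathrm{TV}(Q_0,Q_G)=\E_{Q_0}(1-\Lambda_G)_+\le\E_{Q_0}|1-\tilde\Lambda|
\le\sqrt{2\alpha+k^{-1/2}}\le\frac1{100}.
\end{equation}

\emph{One row.} Call row $i$ \emph{light} if it receives at most $2n_j/k$ pulls.
Call it \emph{exposed} if it is light and $\Lambda_{G_i}>\sqrt k$ at the end.
Let $F_G$ be the event that $G$ receives more than $n'$ of the first $2n_j/k$
pulls in row $i$, or that $\Lambda_G>\sqrt k$ on the cut transcript. This event
is determined by the cut transcript. If row $i$ is exposed, then $F_{G_i}$
occurs.

In any run, the first alternative holds for at most $k^2/100$ of the $k^2$
groups in the row. The experiment with no dud in row $i$ is the same for all
$G$, and in it the second alternative has probability at most $k^{-1/2}$.
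Averaging over $G$ and using \eqref{eq:tv}, we get
\[
\Prob(\text{row $i$ is exposed})\le\frac1{k^2}\sum_GQ_G(F_G)
\le\frac1{100}+k^{-1/2}+\frac1{100}\le\frac1{40}.
\]

\emph{All rows.} With probability at least $9/10$, fewer than $k/4$ rows are
exposed. At least $k/2$ rows are always light. In that case there is a set $I$
of $k/4$ rows with $\Lambda_{G_i}\le\sqrt k$ for all $i\in I$.

Fix a set $I$ of this size, and let $\Prob_I$ be the law in which the phase-$j$
duds of the rows in $I$ are removed. The joint law of $\vartheta$ and the
transcript under $\Prob$ has density $\prod_{i\in I}\Lambda_{G_i}$ with respect
to $\Prob_I$. Under $\Prob_I$, the transcript is independent of
$(\vartheta_i)_{i\in I}$. Hence
\[
\Prob\big(\vartheta\text{ is in the list and }\Lambda_{G_i}\le\sqrt k
\text{ for all }i\in I\big)\le k^{|I|/2}\,T^\star k^{-2|I|}
=T^\star k^{-3k/8}.
\]
There are at most $2^k$ sets $I$, and $\log T^\star=O(k)$. So
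$\Prob(\cE_j)\le1/10+2^kT^\star k^{-3k/8}\le1/8$.
\end{proof}

\begin{lemma}\label{lem:total}
The learner visits $g^\dagger$ within $T^\star$ moves with probability at most
$1/4$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:info} and Markov's inequality, with probability at least
$3/4$ more than $J/2$ of the events $\cE_j$ fail. Suppose that this happens and
that $g^\dagger$ is visited within $T^\star$ moves.

Take $j$ such that $\cE_j$ fails. Then more than $n_j$ pulls precede the first
visit to a room whose name begins with $\theta_{\le kj}$. All roads after road
$j$ start at such rooms. So each of these pulls requires its own traversal of a
road $j'\le j$, which takes at least $h_j/2$ moves. The pulls numbered
$n_{j-1}+1,\dots,n_j$ thus account for at least $n_jh_j/4=n_0h_0/4$ moves. These
ranges are disjoint for different $j$. The total exceeds
$Jn_0h_0/8=T^\star$, a contradiction.
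\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm solves $\AX_L$ within $N$ steps, with probability at
least $3/4$, whenever $\nS{L(1+\epsilon)}\le S$. Run it for at most $N$ steps in
the lazy MDP. Then play $\reset$ and follow its policy for $g^\dagger$, if there
is one, for $\lceil20L\rceil$ steps. By Lemmas~\ref{lem:in} and~\ref{lem:size}
and Markov's inequality, this visits $g^\dagger$ with probability at least
$0.99\cdot0.75\cdot0.94>0.69$.

A learner in the base MDP can simulate this procedure by drawing the laziness
itself. Its expected number of moves is at most $\rho(N+21L)$. Suppose that this
is at most $T^\star/4$. Then the learner visits $g^\dagger$ within $T^\star$
moves with probability at least $0.69-0.25>1/4$, contradicting
Lemma~\ref{lem:total}. Hence
\[
N\ge\frac{L\,T^\star}{4H}-21L\gtrsim\frac{LSA}{\epsilon^2}\log^2H .\qedhere
\]
\end{proof}

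\section{Auxiliary Results}

\begin{lemma}\label{lem:mart}
Let $Y_1,Y_2,\dots\in[0,b]$ be an adapted sequence with conditional means
$\mu_i$. Each of the following inequalities holds for all $n$ simultaneously
with probability at least $1-e^{-x}$:
\[
\sum_{i\le n}Y_i\le2\sum_{i\le n}\mu_i+bx,\qquad\quad
\sum_{i\le n}\mu_i\le2\sum_{i\le n}Y_i+2bx .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So
$\exp(\sum_i(Y_i-2\mu_i)/b)$ and $\exp(\sum_i(\mu_i/2-Y_i)/b)$ are nonnegative
supermartingales that start at $1$. By Ville's inequality, each of them ever
exceeds $e^x$ with probability at most $e^{-x}$.
\end{proof}

\end{document}
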